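\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[text={440pt,600pt},centering]{geometry}
\usepackage{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HR}{\mathrm{HR}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title[Extremal conditional independence beyond H\"usler--Reiss distributions]{Extremal conditional independence for general multivariate Pareto distributions via modular functions}
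\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Devriendt, Echave-Sustaeta Rodr\'iguez and R\"ottger proved that the extremal conditional independences of a H\"usler--Reiss distribution are the modularity relations of a supermodular set function $m^{\HR}$. We extend this theorem to all multivariate Pareto distributions with a density. For each index $k$ we construct a supermodular function that encodes every statement in which $k$ occurs and that equals $m^{\HR}$ in the H\"usler--Reiss case. For positive continuous $\mathrm{EMTP}_2$ densities it encodes all statements. We then show that every $d$-variate Pareto distribution admits one supermodular function encoding all of its statements if and only if $d\le4$. For $d\ge6$ there are counterexamples with a positive real-analytic density. They violate an inference rule that holds for ordinary conditional independence whenever the multiinformation is finite.
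\end{abstract}
\maketitle

\section{Introduction}

The damage done by a storm or a market crash depends on how many sites or assets are hit together. Multivariate Pareto distributions describe such joint exceedances of a high threshold \citep{RT06}. In high dimension they become tractable when some groups of variables interact only through others. This idea is formalized by the \emph{extremal conditional independence} $\perp_e$ of \citet{EH20}, on which extremal graphical models are built.

For an ordinary random vector with finite multiinformation, a single supermodular set function records all conditional independences as linear equations \citep{S05}. \citet[Theorem~3.5]{DER26} found an extremal counterpart for the H\"usler--Reiss family. Their function $m^{\HR}$ satisfies
\[
m^{\HR}(ABC)+m^{\HR}(C)\ge m^{\HR}(AC)+m^{\HR}(BC)
\]
for nonempty disjoint $A,B,C$, and equality means that $\Y_A\perp_e\Y_B\mid\Y_C$. A rank criterion for the same family was then given by \citet[Theorem~3.2]{ACGR26}. Both proofs use that the conditional exponent measure densities are Gaussian. Outside this family, $\perp_e$ is known to obey the semigraphoid axioms \citep{EIS22}, to agree with graph separation under extremal total positivity \citep{REZ23}, and to have an interpretation through Poisson point processes \citep{BR26}. We are not aware of a modularity criterion for general distributions.

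Our first result is such a criterion. Let $\Y$ be a $d$-variate Pareto vector with a density, and let $\Y^k$ be $\Y$ conditioned on $Y_k>0$. With $h$ denoting differential entropy, we set
\[
m^k(I):=\frac{|I|-1}{2}\log(2\pi e)-h\big((Y^k_i-Y^k_j)_{i\in I\setminus j}\big),
\]
where $j\in I$ is arbitrary and $k$ need not lie in $I$. Theorem~\ref{thm:main} states that $m^k$ is supermodular, and that modularity is equivalent to $\Y_A\perp_e\Y_B\mid\Y_C$ whenever $k\in ABC$. In particular, one function handles all partitions $A,B,C$ of the index set. Infinite entropies are dealt with by truncation. For H\"usler--Reiss distributions every $m^k$ equals $m^{\HR}$, so the theorem of \citet{DER26} is a special case. The restriction $k\in ABC$ can also be dropped for all positive continuous densities that are totally positive.

Our second result shows that in general the restriction cannot be dropped, however the set function is chosen. One supermodular function encoding all statements exists for every $d$-variate Pareto distribution exactly when $d\le4$ (Theorem~\ref{thm:dimension}). The counterexample for $d=5$ has no density. For $d\ge6$ we construct one whose density is positive and real-analytic (Theorem~\ref{thm:analytic}). Thus extremal conditional independence fails a classical inference rule even for very regular distributions. Whether a counterexample with a density exists for $d=5$ is left open.

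\subsection*{Outline}
Section~\ref{sec:prelim} fixes the setting. The functions $m^k$ are studied in Section~\ref{sec:entropy}. Section~\ref{sec:dimension} determines the dimensions in which one function always suffices, and Section~\ref{sec:analytic} contains the analytic counterexample.

\subsection*{Notation}
Juxtaposition of index sets denotes their union, and we identify $i$ with $\{i\}$. We put $[d]=\{1,\dots,d\}$ and $\backslash I=[d]\setminus I$. The vector of ones is $\1$ and the standard normal density is $\varphi$. A \emph{triple} $(A,B\mid C)$ consists of three nonempty disjoint index sets.

\section{Preliminaries}\label{sec:prelim}

\subsection{Multivariate Pareto distributions and extremal conditional independence}
Like \citet{DER26}, we use exponential margins and allow no mass at $-\infty$. An \emph{exponent measure} is then a Borel measure $\Lambda$ on $\RR^d$ with
\[
\Lambda(E+t\1)=e^{-t}\Lambda(E)\quad\text{and}\quad\Lambda(y_k>0)=1
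\]
for all Borel sets $E$, all $t\in\RR$ and all $k\in[d]$. Its normalized restriction to $\{\max_i y_i>0\}$ is the law of a \emph{multivariate Pareto vector} $\Y$, and its restriction to $\{y_k>0\}$ is the law of $\Y^k$. By homogeneity, $Y^k_k$ is standard exponential and independent of $\W^k:=\Y^k-Y^k_k\1$, and
\begin{equation}\label{eq:rep}
\Lambda(E)=\int_\RR e^{-t}\,\PP(t\1+\W^k\in E)\,dt .
\end{equation}
Conversely, \eqref{eq:rep} defines an exponent measure for any random vector $\W^k$ with $W^k_k=0$ and $\EE e^{W^k_i}=1$ for all $i$. If $F\ge0$ is invariant under shifts along $\1$, integrating $F$ over $\{y_i>0\}$ gives the well-known formula
\begin{equation}\label{eq:tilt}
\EE F(\W^i)=\EE\big[e^{W^k_i}F(\W^k)\big].
\end{equation}
When $\Lambda$ has a Lebesgue density $\lambda$, we say that $\Y$ \emph{has a density} and write $\lambda_I=\int\lambda\,d\y_{\backslash I}$.

\begin{defi}[\citealp{EH20,EV22}]
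For a triple $(A,B\mid C)$, we write $\Y_A\perp_e\Y_B\mid\Y_C$ if $\Y^j_A\indep\Y^j_B\mid\Y^j_C$ for all $j\in C$.
\end{defi}

It is enough to check one $j\in C$. Indeed, the condition for $j$ is equivalent to $\W^j_A\indep\W^j_B\mid\W^j_C$. By \eqref{eq:rep}, this says that the disintegration of $\Lambda$ over $\y_C$ makes $\y_A$ and $\y_B$ independent almost everywhere, a property that does not involve $j$.

We say that a function of $\y_{ABC}$ \emph{factorizes} over $(A,B\mid C)$ if it equals $u(\y_{AC})v(\y_{BC})$ almost everywhere, for some measurable $u,v\ge0$. If $\Y$ has a density, then $\Y_A\perp_e\Y_B\mid\Y_C$ holds if and only if $\lambda_{ABC}$ factorizes.

\subsection{Supermodular functions}
For a real function $m$ on the nonempty subsets of $[d]$, let
\[
\Delta_m(A,B\mid C):=m(ABC)+m(C)-m(AC)-m(BC).
\]

\begin{defi}
The function $m$ is \emph{supermodular} if $\Delta_m\ge0$ at all triples. It \emph{encodes} $\Y$ at $(A,B\mid C)$ if
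\[
\Delta_m(A,B\mid C)=0\iff\Y_A\perp_e\Y_B\mid\Y_C.
\]
We call $\Y$ \emph{structural} if some supermodular function encodes it at every triple.
\end{defi}

The last term is borrowed from \citet{S05}. Corollary~2.2 of that book states that the multiinformation of an ordinary random vector, if finite, is supermodular, and that it is modular exactly at the conditional independences.

\subsection{H\"usler--Reiss and totally positive distributions}
For a H\"usler--Reiss vector with variogram $\Gamma$, each $\W^k_{\backslash k}$ is a nondegenerate Gaussian vector, and $\operatorname{Var}(W^k_i-W^k_j)=\Gamma_{ij}$ for all $i,j,k$. By \citet[Section~3.1]{DER26}, for any $j\in I$,
\begin{equation}\label{eq:mHR}
m^{\HR}(I)=-\tfrac12\log\det\Sigma^{(j)}_I,\qquad
\Sigma^{(j)}_I:=\big(\tfrac12(\Gamma_{ij}+\Gamma_{lj}-\Gamma_{il})\big)_{i,l\in I\setminus j}.
\end{equation}

A vector $\Y$ with a positive continuous density is $\mathrm{EMTP}_2$ in the sense of \citet{REZ23} if $\lambda$ is $\mathrm{MTP}_2$, that is, $\lambda(\x\vee\y)\lambda(\x\wedge\y)\ge\lambda(\x)\lambda(\y)$ for all $\x,\y$. We will need the following special case of a result on ordinary distributions.

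\begin{thm}[{\citealp[Theorem~6.1]{F17}}]\label{thm:fallat}
Let $\mathbf X$ have a positive $\mathrm{MTP}_2$ density on $\RR^d$. Let $G$ be the graph whose non-edges are the pairs $ij$ with $X_i\indep X_j\mid\mathbf X_{\backslash ij}$. Then $\mathbf X_A\indep\mathbf X_B\mid\mathbf X_C$ if and only if $C$ separates $A$ from $B$ in $G$.
\end{thm}

\section{Extremal conditional independence via entropy of increments}\label{sec:entropy}

Throughout this section $\Y$ has a density and $k\in[d]$ is fixed. The multiinformation of $\W^k_{\backslash k}$ only describes statements with $k\in C$. To reach other statements, we tilt $\lambda$ to a shift-invariant function before taking marginals. Let $p^k$ be the density of $\W^k_{\backslash k}$. By \eqref{eq:rep} we may choose the version of $\lambda$ for which
\[
g^k(\y):=e^{y_k}\lambda(\y)=p^k(\y_{\backslash k}-y_k\1).
\]
For nonempty $I$ put $g^k_I:=\int g^k\,d\y_{\backslash I}$.

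\begin{lemma}\label{lem:g}
Let $j\in I\subseteq[d]$ and $\V:=(Y^k_i-Y^k_j)_{i\ne j}$.
\begin{itemize}
\item[(i)] The value $g^k_I(\y_I)$ is the density of $\V_{I\setminus j}$ at $\y_{I\setminus j}-y_j\1$. In particular, $g^k_j=1$.
\item[(ii)] If $k\in I$, then $g^k_I=e^{y_k}\lambda_I$.
\end{itemize}
\end{lemma}
\begin{proof}
The linear map $\y_{\backslash k}-y_k\1\mapsto\y_{\backslash j}-y_j\1$ and its inverse have integer matrices, so they preserve Lebesgue measure. This gives (i) for $I=[d]$, and the general case follows by integrating out $\y_{\backslash I}$. In (ii), the variable $y_k$ is not integrated.
\end{proof}

By part (i), the random variable $L^k(I):=\log g^k_I(\Y^k_I)$ is almost surely finite.

\begin{defi}
If all $L^k(I)$ are integrable, we define
\[
m^k(I):=\EE L^k(I)+\frac{|I|-1}{2}\log(2\pi e).
\]
Without any integrability assumption, we define $m^k_n(I):=\EE\big[L^k(I)\,;\,\max_J|L^k(J)|\le n\big]$ for $n\ge1$.
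\end{defi}

\begin{prop}\label{prop:basic}
The function $m^k$ has the following properties.
\begin{itemize}
\item[(i)] For every $j\in I$, $m^k(I)=\frac{|I|-1}{2}\log(2\pi e)-h\big((Y^k_i-Y^k_j)_{i\in I\setminus j}\big)$. In particular, $m^k(j)=0$.
\item[(ii)] If $\Y$ is H\"usler--Reiss, then $m^k=m^{\HR}$ on all nonempty sets.
\end{itemize}
\end{prop}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:g}(i). In the H\"usler--Reiss case, the vector in (i) is Gaussian with covariance $\Sigma^{(j)}_I$, whether or not $k\in I$. Its entropy is $\frac12\log\det(2\pi e\Sigma^{(j)}_I)$, so (ii) follows from \eqref{eq:mHR}.
\end{proof}

\begin{thm}\label{thm:main}
Let $\Y$ be a multivariate Pareto vector with a density and let $k\in[d]$. Let $m=m^k$ if all $L^k(I)$ are integrable, and otherwise let $m=m^k_n$ with $n$ sufficiently large.
\begin{itemize}
\item[(i)] For all nonempty disjoint $A,B,C\subset[d]$,
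\[
m(ABC)+m(C)\ge m(AC)+m(BC).
\]
\item[(ii)] If $k\in ABC$, then equality holds if and only if $\Y_A\perp_e\Y_B\mid\Y_C$.
\item[(iii)] The equivalence in (ii) holds for all triples if $\Y$ is H\"usler--Reiss, or if $\Y$ is $\mathrm{EMTP}_2$ with a positive continuous density.
\end{itemize}
\end{thm}
\begin{proof}
Fix a triple and $j\in C$, and let $\V$ be as in Lemma~\ref{lem:g}. By that lemma,
\[
\iota:=\Delta_{L^k}(A,B\mid C)=\log\frac{g^k_{ABC}\,g^k_C}{g^k_{AC}\,g^k_{BC}}(\Y^k)
\]
is the log-likelihood ratio, evaluated at $\V_{ABC\setminus j}$, of two probability laws. The first is the law of $\V_{ABC\setminus j}$. The second has the same marginals on $AC\setminus j$ and $BC\setminus j$ and makes $A$ and $B$ conditionally independent given $C\setminus j$. Thus $\EE\iota\in[0,\infty]$ is a relative entropy, and the negative part of $\iota$ is integrable. We have $\EE\iota=0$ exactly when the two laws agree, and then $\iota=0$ almost surely. By Lemma~\ref{lem:g}(i) and Fubini's theorem, the laws agree if and only if $g^k_{ABC}$ factorizes.

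In the integrable case, $\Delta_m(A,B\mid C)=\EE\iota$. In general, $\Delta_{m^k_n}(A,B\mid C)$ vanishes for all $n$ if $g^k_{ABC}$ factorizes. Otherwise it tends to $\EE\iota>0$, by monotone convergence for the positive and negative parts of $\iota$. As there are finitely many triples, in both cases $m$ is supermodular and
\begin{equation}\label{eq:zero}
\Delta_m(A,B\mid C)=0\iff g^k_{ABC}\text{ factorizes over }(A,B\mid C).
\end{equation}
This proves (i). If $k\in ABC$, then $g^k_{ABC}=e^{y_k}\lambda_{ABC}$. A positive factor depending on one coordinate does not affect factorization, so \eqref{eq:zero} gives (ii).

For a H\"usler--Reiss vector we have $m^k=m^j$ by Proposition~\ref{prop:basic}(ii), and (ii) applies with $j$ in place of $k$. In the $\mathrm{EMTP}_2$ case, consider $\varphi(y_j)g^k(\y)$ and $\varphi(y_j)g^j(\y)$. These are probability densities because $g^k_j=g^j_j=1$. Each is obtained from $\lambda$ by multiplying with positive functions of single coordinates. Hence both are positive and $\mathrm{MTP}_2$, and they have the same graph in Theorem~\ref{thm:fallat}. They therefore satisfy the same conditional independences, so $g^k_{ABC}$ factorizes if and only if $g^j_{ABC}=e^{y_j}\lambda_{ABC}$ does. Now (iii) follows from \eqref{eq:zero}.
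\end{proof}

\begin{cor}\label{cor:graph}
Let $d\ge3$ and let $\Y$ and $m$ be as in Theorem~\ref{thm:main}. Then $\Y$ has the extremal pairwise Markov property for a graph $G$ on $[d]$, meaning $Y_i\perp_eY_j\mid\Y_{\backslash ij}$ for all non-edges $ij$, if and only if
\[
\sum_{ij\notin E(G)}\big(m([d])+m(\backslash ij)-m(\backslash i)-m(\backslash j)\big)=0.
\]
\end{cor}
\begin{proof}
Each summand is $\Delta_m(i,j\mid\backslash ij)\ge0$, and each of these triples contains $k$.
\end{proof}

\begin{ex}[Four-cycle]
Any four-variate $\Y$ with a density is Markov to the cycle with edges $12,23,34,14$ if and only if
\[
2m(1234)+m(13)+m(24)=m(123)+m(124)+m(134)+m(234).
\]
\end{ex}

\section{Extremal conditional independence via a single set function}\label{sec:dimension}

We now ask whether some supermodular function, not necessarily $m^k$, encodes all triples at once. No density is assumed in this section.

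Write $ij|K$ for an abstract statement about two distinct indices $i,j$ and a possibly empty set $K$ containing neither. A set $\mathcal M$ of statements \emph{satisfies} a rule $\mathcal A\Leftrightarrow\mathcal B$ if $\mathcal A\subseteq\mathcal M$ is equivalent to $\mathcal B\subseteq\mathcal M$. It is a \emph{semigraphoid} if it satisfies all rules $\{ij|K,\,il|jK\}\Leftrightarrow\{il|K,\,ij|lK\}$. We use the classification of structural semigraphoids on four elements.

\begin{thm}[{\citealp{S94}; see also \citealp[Section~7.2]{BBS24}}]\label{thm:studeny}
Let $\mathcal M$ be a semigraphoid on $[4]$ that satisfies all permuted copies of the rules
\begin{align}
\{12|3,\ 13|4,\ 14|2\}&\Leftrightarrow\{12|4,\ 13|2,\ 14|3\},\tag{E1}\\
\{12|3,\ 14|2,\ 23|4,\ 34|1\}&\Leftrightarrow\{12|4,\ 14|3,\ 23|1,\ 34|2\},\tag{E2}\\
\{12|34,\ 34|12,\ 13|\emptyset,\ 24|\emptyset\}&\Leftrightarrow\{13|24,\ 24|13,\ 12|\emptyset,\ 34|\emptyset\},\tag{E3}\\
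\{12|\emptyset,\ 12|34,\ 34|1,\ 34|2\}&\Leftrightarrow\{34|\emptyset,\ 34|12,\ 12|3,\ 12|4\},\tag{E4}\\
\{12|34,\ 14|2,\ 23|\emptyset,\ 34|1\}&\Leftrightarrow\{12|4,\ 14|23,\ 23|1,\ 34|\emptyset\}.\tag{E5}
\end{align}
Then there is a function $m$ on the subsets of $[4]$ such that $\Delta_m(i,j\mid K)\ge0$ for all statements, with equality exactly for $ij|K\in\mathcal M$.
\end{thm}

\begin{thm}\label{thm:dimension}
All $d$-variate Pareto vectors are structural if and only if $d\le4$.
\end{thm}
\begin{proof}
Appending an independent $N(-\frac12,1)$ variable to $\W^1$ raises the dimension by one and preserves all statements among the old indices. It thus suffices to treat $d=4$ and $d=5$.

\emph{The case $d=4$.} Let $\mathcal M$ consist of all $ij|K$ with $K\ne\emptyset$ and $Y_i\perp_eY_j\mid\Y_K$. A rule with an empty conditioning set on both sides holds vacuously. This covers (E3)--(E5) and the semigraphoid rules with $K=\emptyset$. The other semigraphoid rules hold because they hold for $\Y^c$ with $c\in K$.

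In (E1) and (E2) the right side is a permuted copy of the left side, so one direction suffices. Put $\gamma_{ij}:=-\log\EE e^{W^i_j/2}$. Since $\EE e^{W^i_j}=1$, Jensen's inequality gives $0\le\gamma_{ij}<\infty$, with $\gamma_{ij}=0$ only if $y_i=y_j$ holds $\Lambda$-almost everywhere. By \eqref{eq:tilt},
\[
e^{-\gamma_{ij}}=\EE\big[e^{W^l_i/2}e^{W^l_j/2}\big]\quad\text{for every }l.
\]
Hence $\gamma$ is symmetric, and $ij|l\in\mathcal M$ implies $\gamma_{ij}=\gamma_{il}+\gamma_{jl}$. Summing these equations over the left side of (E1) gives $\gamma_{23}+\gamma_{34}+\gamma_{24}=0$. For (E2) we get $2\gamma_{13}+2\gamma_{24}=0$. In either case, in each statement $ij|l$ on the right side, $y_i$ or $y_j$ equals $y_l$ almost everywhere. These statements therefore lie in $\mathcal M$.

Let $m$ be given by Theorem~\ref{thm:studeny}. For $A=\{a_1,\dots,a_r\}$ and $B=\{b_1,\dots,b_s\}$, telescoping gives
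\[
\Delta_m(A,B\mid C)=\sum_{p,q}\Delta_m(a_p,b_q\mid Ca_1\cdots a_{p-1}b_1\cdots b_{q-1}).
\]
By the chain rule for conditional independence of $\Y^c$ with $c\in C$, the relation $\Y_A\perp_e\Y_B\mid\Y_C$ holds exactly when all statements in this sum lie in $\mathcal M$. So $m$ is supermodular and encodes $\Y$ at every triple.

\emph{The case $d=5$.} Let $X_1,X_2$ be independent and uniform on $[0,1)$, and let $X_3=X_1+X_2$ and $X_4=2X_1+X_2$ modulo one. Then $X_1\indep X_3$ and $X_2\indep X_4$. The pairs $(X_1,X_2)$ and $(X_3,X_4)$ determine each other, so the whole left side of (E3) holds for $\mathbf X$. Given $(X_2,X_4)$, the variable $X_1$ is uniform on two points and $X_3$ reveals which one. So $13|24$ fails.

Define $\Y$ by \eqref{eq:rep} with $W^5_5=0$ and $W^5_i=X_i-\log(e-1)$ for $i\le4$. Then $Y_i\perp_eY_j\mid\Y_{K5}$ is equivalent to $X_i\indep X_j\mid\mathbf X_K$. For any $m$, expanding shows that the sum of $\Delta_m(i,j\mid K5)$ is the same over the two sides of (E3). If $m$ were supermodular and encoded $\Y$ at all triples, the left sum would be zero and the right sum positive.
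\end{proof}

\section{A non-structural distribution with positive analytic density}\label{sec:analytic}

The five-dimensional example rests on the infinite multiinformation of $\mathbf X$. The next result shows that there is also an obstruction which survives in the presence of a density.

\begin{thm}\label{thm:analytic}
For every $d\ge6$ there is a $d$-variate Pareto vector that is not structural and whose exponent measure density is positive and real-analytic on $\RR^d$.
\end{thm}

We label six indices $0,1,2,a_0,a_1,a_2$, write $J=\{0,1,2\}$, and compute with $i,j,k\in J$ modulo three. A function $\nu$ is called \emph{homogeneous} if $\nu(\y+t\1)=e^{-t}\nu(\y)$.

\subsection{A cyclic inference rule}
For $i\in J$ consider the triples
\begin{align*}
S_i&=(a_i,\,i+1\mid i),& T_i&=(a_i,\,i+2\mid\{i,i+1,a_{i+1}\}),\\
S_i'&=(a_i,\,i+2\mid i),& T_i'&=(a_{i+1},\,i+2\mid\{i,i+1,a_i\}).
\end{align*}
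No index occurs in all of them, so Theorem~\ref{thm:main}(ii) does not cover them with a single $k$. We derive a rule from a linear identity, following the method of \citet{S05}.

\begin{lemma}\label{lem:rule}
If $m$ is supermodular and $\Delta_m$ vanishes at all $S_i$ and $T_i$, then it vanishes at all $S_i'$ and $T_i'$.
\end{lemma}
\begin{proof}
Put $x_i=m(\{i,i+1,a_i\})$, $x_i'=m(\{i-1,i,a_i\})$, $e_i=m(\{i,i+1\})$ and $z_i=m(Ja_i)$. Then
\[
\Delta_m(S_i)-\Delta_m(S_i')=x_i-x_i'-e_i+e_{i-1},\qquad
\Delta_m(T_i)-\Delta_m(T_i')=x'_{i+1}-x_i-z_{i+1}+z_i.
\]
These six differences add up to zero. Hence the nonnegative numbers $\Delta_m(S_i')$ and $\Delta_m(T_i')$ have sum zero.
\end{proof}

\subsection{A trivariate density}
To violate this rule, we need a density in $y_0,y_1,y_2$ under which three particular conditional means vanish. We first arrange two such conditions on a cube. We then glue three rotated copies of this solution, using weights that make each copy invisible to the remaining condition.

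In the next lemma, $\EE_u$ denotes integration of $u\in[-1,1]$ against the arcsine law, which is the law of the cosine of a uniform angle. Several subscripts refer to the product measure. This law is symmetric and has second moment $\frac12$.

\begin{lemma}\label{lem:poly}
There are $\rho\in(0,1)$ and a polynomial $Q(u,v,z)$, positive on $[-1,1]^3$, such that
\begin{equation}\label{eq:Q}
\EE_{v,z}\big[(u+\rho v+\rho^2z)\,Q\big]\equiv0\quad\text{and}\quad\EE_{u,z}\big[(v+\rho z+\rho^2u)\,Q\big]\equiv0.
\end{equation}
\end{lemma}
\begin{proof}
We first find a positive continuous solution $q$ for $\rho=1$. Let $b\ge0$ be continuous and supported in $[\frac14,\frac13]$, with $\EE_ub(u)=1$. Write $u^\pm=\max(\pm u,0)$ and $r=\EE_uu^+$, and set
\[
\psi(u,v)=u^+b(-v)-u^-b(v)+r\,b(u)\big(b(v)-b(-v)\big).
\]
Then $\EE_v\psi=u$ and $\EE_u\psi=0$, and $\psi$ vanishes where $|u+v|>\frac34$. Thus $\Psi(u,v):=\psi(u,v)+\psi(v,u)$ satisfies $\EE_v\Psi=u$ and $\EE_u\Psi=v$. Choose a continuous $\chi:\RR\to[0,1]$ that equals one on $[-\frac34,\frac34]$ and zero outside $[-\frac78,\frac78]$. With $K=4\max|\Psi|$, put
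\[
w=1+K\chi(u+v),\qquad M=-\frac{K\chi(u+v)\cdot(u+v)+\Psi}{w}.
\]
We have $|M|\le K/(1+K)$ where $|u+v|\le\frac34$, and $|M|\le\frac78$ elsewhere. The map $\theta\mapsto\EE_z[ze^{\theta z}]/\EE_ze^{\theta z}$ is a homeomorphism from $\RR$ onto $(-1,1)$. Let $\theta(u,v)$ be the preimage of $M(u,v)$, and put $q=we^{\theta z}/\EE_ze^{\theta z}$. Then $q$ is positive and continuous, and
\[
\EE_z[(u+v+z)q]=w\cdot(u+v+M)=u+v-\Psi .
\]
Both $\EE_u$ and $\EE_v$ annihilate the right side, so $q$ solves \eqref{eq:Q} with $\rho=1$. So does $q(-u,-v,-z)$, and by averaging we may assume that $q$ is even.

Now let $Q_0$ be an even polynomial and $\rho\in(0,1)$. Let $R_1(u)$ and $R_2(v)$ be the two left sides of \eqref{eq:Q} with $Q_0$ in place of $Q$. They are odd polynomials and hence have mean zero. It follows that
\[
Q:=Q_0-2z\big(\rho^{-2}R_1(u)+\rho^{-1}R_2(v)\big)
\]
satisfies \eqref{eq:Q}. If $Q_0\to q$ uniformly and $\rho\uparrow1$, then $R_1,R_2\to0$ and $Q\to q$ uniformly. By the Weierstrass theorem we can therefore make $Q$ positive on the cube.
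\end{proof}

The following lemma supplies the weights.

\begin{lemma}\label{lem:weights}
For every $\delta\in(0,1)$ there are homogeneous real-analytic functions $\nu_0,\nu_1,\nu_2$ on $\RR^3$, integrable on the halfspaces $\{y_j>0\}$ and on all lines parallel to a coordinate axis, such that
\begin{itemize}
\item[(i)] $\int\nu_k\,dy_k=0$ for every $k$;
\item[(ii)] $c_0\nu_0+c_1\nu_1+c_2\nu_2>0$ everywhere, for all $c_0,c_1,c_2\in[\delta,1]$;
\item[(iii)] $\int\nu_k(\y)e^{\mathrm iny_j}\,dy_j=0$ for all $j,k$ and all integers $n\ne0$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $s>0$ with $e^{-s/24}<\delta$. Put $\bar y=\frac13(y_0+y_1+y_2)$ and $\xi_k=y_k-\frac12(y_{k+1}+y_{k+2})$, and define
\[
\mu(\y)=\exp\Big(-\bar y-\frac1s\sum_{i}(y_i-\bar y)^2\Big),\qquad
\tilde\nu_k=\mu\cdot\big(e^{\xi_k/3}-e^{-s/24}\big).
\]
These functions are homogeneous and entire, and their Gaussian decay in the coordinate differences gives the stated integrability. As a function of $y_k$ alone, $\mu$ is proportional to $\exp(-\xi_k/3-2\xi_k^2/(3s))$. For $Z\sim N(0,3s/4)$ we thus have
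\[
\frac{\int\mu e^{\xi_k/3}\,dy_k}{\int\mu\,dy_k}=\frac1{\EE e^{-Z/3}}=e^{-s/24},
\]
which is (i) for $\tilde\nu_k$. Since $\xi_0+\xi_1+\xi_2=0$, convexity gives $\sum_ke^{\xi_k/3}\ge3$. Therefore $\sum_kc_k\tilde\nu_k\ge3(\delta-e^{-s/24})\mu>0$, which is (ii).

Let $\nu_k$ be the convolution of $\tilde\nu_k$ with the uniform distribution on $[-\pi,\pi]^3$. This preserves all properties established so far. It also gives (iii), because the characteristic function of the uniform law on $[-\pi,\pi]$ vanishes at the nonzero integers.
\end{proof}

\begin{remark}
Integrable functions on $\RR^3$ cannot satisfy both (i) and (ii), so this is the step that uses the infinite mass of exponent measures. Under the H\"usler--Reiss density proportional to $\mu$, each $\xi_k$ has negative conditional mean given the other two coordinates, although the $\xi_k$ sum to zero. The same effect is familiar from the two-envelope paradox with an improper prior.
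\end{remark}

Fix $\rho$ and $Q$ from Lemma~\ref{lem:poly}, scaled so that $\delta\le Q\le1$ on the cube for some $\delta\in(0,1)$, and take the corresponding $\nu_k$. Choose an integer $N>\deg Q+1$, let $(n_0,n_1,n_2)=(1,N,N^2)$, and define
\[
f_i=\cos\big(n_i(y_{i+1}-y_i)\big),\qquad F_i=f_i+\rho f_{i+1}+\rho^2f_{i+2}.
\]
As in a Riesz product, the widely spaced frequencies make the $f_i$ behave like independent variables. Note that
\begin{equation}\label{eq:F}
F_i=\rho F_{i+1}+(1-\rho^3)f_i .
\end{equation}

\begin{prop}\label{prop:eta}
The function $\eta:=\sum_{k\in J}\nu_k\,Q(f_{k-1},f_k,f_{k+1})$ is positive, real-analytic, homogeneous and integrable on each halfspace $\{y_j>0\}$. Moreover,
\begin{equation}\label{eq:eta}
\int\eta F_i\,dy_{i+2}=0\quad\text{for all }i\in J\text{ and all }y_i,y_{i+1}.
\end{equation}
\end{prop}
\begin{proof}
The first assertions follow from Lemma~\ref{lem:weights}, because the factors $Q(f_{k-1},f_k,f_{k+1})$ are analytic, invariant under shifts along $\1$, and take values in $[\delta,1]$.

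Fix $y_i$ and $y_{i+1}$, and hence $f_i$. For a polynomial $P(v,z)$ of degree less than $N$ we can write
\[
P(\cos\theta,\cos\theta')=\sum_{|p|,|p'|<N}c_{pp'}e^{\mathrm i(p\theta+p'\theta')},\qquad c_{00}=\EE_{v,z}P.
\]
In $P(f_{i+1},f_{i+2})$, the term $(p,p')$ has frequency $pn_{i+1}-p'n_{i+2}$ in $y_{i+2}$. One of $n_{i+1},n_{i+2}$ is at least $N$ times the other, so this integer is nonzero unless $p=p'=0$. Lemma~\ref{lem:weights}(iii) now yields
\[
\int\nu_k\,P(f_{i+1},f_{i+2})\,dy_{i+2}=\EE_{v,z}P\cdot\int\nu_k\,dy_{i+2}.
\]
Apply this to $F_i\,Q(f_{k-1},f_k,f_{k+1})$, viewed as a polynomial in $f_{i+1}$ and $f_{i+2}$. For $k=i+1$, the arguments of $Q$ are $(u,v,z)=(f_i,f_{i+1},f_{i+2})$ and $F_i=u+\rho v+\rho^2z$, so the mean vanishes by the first identity in \eqref{eq:Q}. For $k=i$, they are $(u,v,z)=(f_{i+2},f_i,f_{i+1})$ and $F_i=v+\rho z+\rho^2u$, so it vanishes by the second. For $k=i+2$, the last integral vanishes by Lemma~\ref{lem:weights}(i).
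\end{proof}

\subsection{The six-dimensional density}
We attach the remaining coordinates by perturbing a product density, in the manner of the Farlie--Gumbel--Morgenstern family.

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Appending Gaussian coordinates as in the proof of Theorem~\ref{thm:dimension} preserves positivity and analyticity, so let $d=6$. Take $\tau(t)=\tanh(\beta t)$ with $\beta$ so large that $\int\tau^2\varphi>\rho$, and let $\kappa=\rho/\int\tau^2\varphi\in(0,1)$. Write $t_i=y_{a_i}-y_i$ and $\tau_i=\tau(t_i)$. For $\eps>0$ define
\[
G_i=\tau_i\big(\kappa\tau_{i+1}+\eps(1-\rho^3)f_i\big)\big(1+\eps F_{i+1}\tau_{i+1}\big)
\]
and
\[
\lambda=\eta(y_0,y_1,y_2)\,\varphi(t_0)\varphi(t_1)\varphi(t_2)\,(1+G_0+G_1+G_2).
\]
The last factor equals $1+\kappa(\tau_0\tau_1+\tau_1\tau_2+\tau_2\tau_0)+O(\eps)$ uniformly. The expression in brackets is multilinear, and checking the vertices of $[-1,1]^3$ shows that it is at least $-1$. Fix $\eps$ so small that $\lambda>0$.

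The function $\lambda$ is real-analytic and homogeneous. Since the $G_i$ are bounded and $\int e^t\varphi(t)\,dt<\infty$, each halfspace $\{y_l>0\}$ has a finite positive mass $c_l$. Translating each coordinate by $-\log c_l$ turns $\lambda$ into an exponent measure density. This does not affect factorizations, so we continue to work with $\lambda$.

From $\int\tau\varphi=0$, the choice of $\kappa$ and \eqref{eq:F}, we obtain
\[
\int G_i\,\varphi(t_i)\,dt_i=0,\qquad
\int G_i\,\varphi(t_{i+1})\,dt_{i+1}=\eps\tau_i\big(\rho F_{i+1}+(1-\rho^3)f_i\big)=\eps F_i\tau_i .
\]
Integrating out $y_{a_{i+2}}$ therefore replaces $1+G_0+G_1+G_2$ by $1+\eps F_{i+1}\tau_{i+1}+G_i$, and so
\[
\lambda_{Ja_ia_{i+1}}=\Big[\eta\,\varphi(t_{i+1})\big(1+\eps F_{i+1}\tau_{i+1}\big)\Big]\cdot
\Big[\varphi(t_i)\big(1+\kappa\tau_i\tau_{i+1}+\eps(1-\rho^3)f_i\tau_i\big)\Big].
\]
The first factor does not involve $y_{a_i}$ and the second does not involve $y_{i+2}$. Hence extremal conditional independence holds at $T_i$.

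The second factor integrates to one in $y_{a_i}$. After shifting the index, this gives
\[
\lambda_{Ja_i}=\eta\,\varphi(t_i)(1+\eps F_i\tau_i).
\]
With $\eta_{i,i+1}=\int\eta\,dy_{i+2}$, equation \eqref{eq:eta} yields $\lambda_{\{i,i+1,a_i\}}=\eta_{i,i+1}\,\varphi(t_i)$. Hence extremal conditional independence holds at $S_i$.

Finally, \eqref{eq:F} and \eqref{eq:eta} give $\int\eta F_1\,dy_2=-\rho^{-1}(1-\rho^3)f_0\,\eta_{0,1}$. The conditional density of $y_{a_1}$ given $(y_0,y_1)$ is therefore
\[
\frac{\lambda_{\{0,1,a_1\}}}{\eta_{0,1}}=\varphi(t_1)\Big(1-\eps\,\frac{1-\rho^3}{\rho}\cos(y_1-y_0)\,\tau(t_1)\Big).
\]
It is continuous and depends on $y_0$, so extremal conditional independence fails at $S_1'=(a_1,0\mid1)$. By Lemma~\ref{lem:rule}, no supermodular function encodes this distribution at all of the $S_i$, the $T_i$ and $S_1'$.
\end{proof}

\begin{cor}
Consider the rule that conditional independence at all $S_i$ and $T_i$ implies conditional independence at $S_1'$. It holds for ordinary conditional independence of all random vectors with finite multiinformation. It holds for extremal conditional independence of all H\"usler--Reiss vectors and all $\mathrm{EMTP}_2$ vectors with a positive continuous density. It fails for a multivariate Pareto vector with a positive real-analytic density.
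\end{cor}
\begin{proof}
For the first two claims, apply Lemma~\ref{lem:rule} to the multiinformation and to the function of Theorem~\ref{thm:main}(iii). The last claim was shown in the preceding proof.
\end{proof}

\end{document}
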